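# Autonomous search from sparse detections in an unknown wind: a model-free controller and a sharp Péclet-number law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual control for exploration and exploitation (DCEE) aims to bring an agent to an unknown airborne source in an unknown environment. This paper determines, up to absolute constants, how long that task takes in the worst case when detections are sparse. We consider a point source in three-dimensional free space, constant diffusivity, a bounded incompressible wind that may vary in space and time, and a point sensor with Poisson detections. Let $P\ge1$ bound the Péclet number and the normalized decay rate. Let $\mu\in[1/P,P]$ bound the normalized ambient concentration and, up to a constant, the mean plume concentration. The minimax expected search time scales as $P^{3/2}\mu^{1/2}$, and so does the optimal quadratic cost. This rate is attained by a single controller that uses no model of the environment and reaches the source in finite time almost surely. The matching lower bound holds in a steady wind that the searcher knows exactly, even at unlimited flight speed. Without ambient gas, the optimal order is $P$ in a uniform wind and $P^{3/2}$ in the worst wind.

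## 1 Introduction

A gas leak cannot be repaired until it has been found, so the value of a search robot depends on how soon it arrives. Detections away from the source are rare. The wind is seldom known, and it may recirculate the gas until old emissions mask new ones.

Search methods have been developed along two lines. Control-oriented methods, such as stochastic extremum seeking (Liu and Krstic, 2010), climb the measured concentration. Their convergence proofs need a field of suitably simple shape.

Informative path planning (IPP) methods, such as infotaxis (Vergassola et al., 2007) and entrotaxis (Hutchinson et al., 2018), treat detections as Poisson events and steer by a posterior distribution. Their search times have been compared numerically with near-optimal policies for a given plume model (Loisy and Eloy, 2022; Heinonen et al., 2024). For a known mean wind, Balkovsky and Shraiman (2002) derived search-time exponents of particular strategies, and Almada Monter et al. (2015) designed a search from a hydrodynamic limit. Complex or unknown flows have been approached by learning or by mapping the wind online (Rando et al., 2024; Carbone and Piro, 2026; Jin et al., 2026), with performance assessed empirically.

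DCEE (Chen et al., 2021; Li et al., 2023) joins the two lines through a quadratic cost on the distance to the source. Tan et al. (2022) introduced a multi-step version and identified the central theoretical problem: to guarantee convergence when both the target and the environment are unknown. Their result is an ultimate error bound proportional to a bound on the estimation covariance. It is formulated for a uniform-wind plume and gives no search time. We know of no earlier matching upper and lower bounds for search from noisy detections in general winds.

This paper gives such bounds for sparse Poisson detections in bounded incompressible winds (Assumptions 1 and 2). There are three contributions.

1. One controller, which knows only the search region, reaches the source almost surely. Its expected search time is $O(P^{3/2}\mu^{1/2}/\kappa)$, where $\kappa\le1$ is the normalized detection rate (Theorem 6).
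2. There is a steady wind in which every controller needs this much time, even if it is given the exact model (Theorem 8).
3. Consequently, exact knowledge of the environment improves the worst-case search time and quadratic cost by at most a constant factor (Theorem 9).

The lower bound applies to DCEE with any horizon and to every IPP method. The upper bound is proved for the new controller only.

Several ingredients have precedents. Concentrating effort on a shrinking set is the idea of distilled sensing (Haupt et al., 2011). Bounds that are uniform over incompressible flows come from the method of Nash (1958); see also Iyer et al. (2010). Our hard wind uses shear dispersion (Taylor, 1953) at many scales, with the relation between jet width and transport distance found in the branching flows of Tobasco (2021). Shaw et al. (2007) studied how well a flow can mix a point source. Here a single wind must do so for most source positions at once, as seen from every sensor position.

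*Notation:* The letters $c,C$ denote positive absolute constants that may change from line to line. The volume of a set $A$ is $|A|$, and $\mathbb B(x,r)$ is an open ball. A dyadic cube is a closed cube obtained by repeatedly bisecting $[0,1]^3$ in all three directions. For such a cube $Q$, the concentric open cube with three times the side is $Q^*$. A point lies in at most 27 cubes $Q^*$ of a given size. Powers of 2 may have negative exponents.

## 2 Problem formulation and motivation

### 2.1 Autonomous search problem formulation

A source in a cube of side $L$ releases $q$ particles per unit time. The diffusivity is $D$, and the agent's top speed is $v$. We measure length in units of $L$, time in $L/v$, wind speed in $D/L$, decay rate in $D/L^2$, and concentration in $q/(DL)$. A physical wind speed $U$ then becomes the Péclet number $UL/D$.

The source position $\theta\in\mathcal O=[0,1]^3$ is unknown. The agent starts at the centre of $\mathcal O$ and obeys

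$$\dot x_t=u_t,\qquad |u_t|\le1,\qquad x_t\in\mathcal X=[-1,2]^3. \tag{1}$$

The plume $G(t,x,\theta)$ solves

$$t_D\,\partial_tG+w\cdot\nabla G=\Delta G-\gamma G+\delta_\theta\quad\text{on }\mathbb R\times\mathbb R^3, \tag{2}$$

where $w(t,x)$ is the wind, $\gamma$ is the decay rate, and $t_D=vL/D>0$ is arbitrary. The release is fully developed, meaning that

$$G(t,x,\theta)=\int_0^\infty e^{-\gamma a}p_{t,a}(x)\,da. \tag{3}$$

Here $p_{t,a}$ is the probability density at time $t$ of a particle released from $\theta$ at time $t-at_D$. A constant wind gives the usual plume model of DCEE and infotaxis.

The total concentration is $M=G+b$, where $b(t,x)\ge0$ represents ambient gas or false alarms. While the sensor is on, it records detections with intensity

$$\kappa\,M(t,x_t,\theta). \tag{4}$$

For the detection law of Vergassola et al. (2007) with sensor radius $a_s$, one has $\kappa=4\pi a_sq/v$. We treat the sensor as a point.

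A controller chooses the motion, and may switch the sensor off, using past detections and its own randomization. Its search time and infinite-horizon quadratic cost are

$$T=\inf\{t:\ x_s=\theta\text{ for all }s\ge t\},\qquad J=\int_0^\infty\big(|x_t-\theta|^2+|u_t|^2\big)\,dt. \tag{5}$$

Under (1), $J\le13\,T$.

### 2.2 Fresh gas and background

The following heuristic explains the rate and is not used in the proofs.

If $|w|\le P$, gas needs a time of about $\rho/P$ to move a distance $\rho\ge1/P$. The fresh gas within distance $\rho$ of the source therefore has mass at least of order $\rho/P$. When well mixed, it raises the concentration by $1/(P\rho^2)$. This stands out against a background level $\mu$ only if $\rho\lesssim(P\mu)^{-1/2}$. An agent that spreads its effort evenly detects such gas at rate $\kappa\rho/P$. The predicted search time is thus $H/\kappa$, where

$$H=P^{3/2}\mu^{1/2}. \tag{6}$$

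## 3 Sweep-and-Contract Control for Exploration and Exploitation

The sweep-and-contract (SC) controller keeps a family of candidate cubes. It explores them evenly and then contracts the family around the detections. The number of detections sets the size of the new cubes, so no concentration threshold is needed.

A *sweep* of $Q^*$ starts at a uniformly random point of $Q^*$, with an independent velocity uniform on $[-\frac12,\frac12]^3$. The agent flies straight and reflects at the faces. Different sweeps are independent. The sensor is on only during sweeps.

A *run* with budget $B\ge1$ consists of stages $k=0,1,2,\dots$. Stage $k$ starts with a family $\mathcal C_k$ of dyadic cubes of common side $r_k$, where $\mathcal C_0=\{\mathcal O\}$. Its effort per unit volume is

$$\sigma_k=B\,(k+1)^7\,4^k. \tag{7}$$

The stage has three steps.

1. **Plan.** Take a shortest route from the current position through the centres of the cubes in $\mathcal C_k$, to be flown at unit speed. At each cube $Q$, schedule $\lceil\sigma_kr_k^2\rceil$ equally long sweeps of $Q^*$ with total duration $\sigma_kr_k^3$. Allow exactly $6r_k$ time units for positioning before each sweep, and the same for returning to the centre after the last one. Let $\Pi_k$ be the duration of this timetable.
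2. **Explore.** Wait for an independent time uniform on $[0,\Pi_k]$, and then execute the timetable. Let $N_k$ be the number of detections.
3. **Exploit.** If $N_k=0$, abort the run. Otherwise let $r_{k+1}$ be the largest power of 2 with
$$N_k\,r_{k+1}^3\le8^{-(k+1)}. \tag{8}$$
Let $\mathcal C_{k+1}$ consist of the dyadic cubes $Q$ of side $r_{k+1}$ for which $Q^*$ contains a detection of this stage. If there are none, abort the run.

The controller starts with $B=1$ and doubles $B$ after each aborted run. If the stages of a run accumulate at a finite time, the agent stops there. The random wait prevents an unsteady plume from being systematically in the cube under inspection.

The analysis uses two assumptions. None of the quantities in them is known to the controller.

**Assumption 1.** Let $P\ge1$ and $1/P\le\mu\le P$. The environment $(w,\gamma,b)$ is fixed in advance. The wind is continuous, and smooth in $x$ with bounded derivatives, and $b$ is measurable. For all $t$ and all $\theta\in\mathcal O$,

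$$\nabla\cdot w=0,\quad |w|\le P,\quad 0\le\gamma\le P,\quad 0\le b\le\mu,\quad \int_{\mathcal X}G(t,x,\theta)\,dx\le C_0\mu. \tag{9}$$

We write $\mathfrak E(P,\mu)$ for this class of environments.

**Assumption 2.** Detections are sparse: $0<\kappa\le1$.

The absolute constant $C_0\ge6$ is chosen, using Lemma 3(i) below, so that the last condition in (9) holds automatically when $\mu\ge1$. For $\mu<1$ this condition says that the region is ventilated or that the gas decays quickly. No estimate depends on the derivatives of the wind. Random winds that are independent of the search are covered by conditioning. Assumption 2 says that, in still air, a flight of length $d$ at distance $d$ from the source collects at most a bounded mean number of detections from the plume.

## 4 Convergence and optimality

We first give plume estimates that hold in every admissible wind. We then analyse the SC controller and show that its rate cannot be improved.

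### 4.1 Plume estimates without a wind model

**Lemma 3.** Let $w$ and $\gamma$ be as in Assumption 1, without the last condition of (9). At every time $t$,

(i) $\displaystyle\int_AG\,dx\le C|A|^{2/3}$ for every measurable $A\subset\mathbb R^3$;

(ii) $\displaystyle\int_{\mathbb B(\theta,\rho)}G\,dx\ge\frac{c\rho^2}{1+P\rho}$ for $0<\rho\le1$;

(iii) $\displaystyle\int_A|x-\theta|\,G\,dx\le CP|A|^{5/6}$ for every measurable $A\subset\mathcal X$.

*Proof.* See Appendix A.

Thus the wind can neither pile up much gas in a small set nor clear the neighbourhood of the source.

### 4.2 Convergence of the SC controller

Assumptions 1 and 2 are in force throughout this subsection.

**Lemma 4.** Conditionally on the history at the start of stage $k$ of a run with budget $B$:

(i) $\mathbb EN_k\le C\kappa B(k+1)^7\min\{4^k\mu,\ 1+2^{-k}\mu\}$.

(ii) $\mathbb E\sum_y|y-\theta|\le C\kappa BP(k+1)^72^{-k/2}$, where the sum is over the detection positions $y$ of the stage.

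(iii) Suppose that a cube of $\mathcal C_k$ contains $\theta$ and that $0<\rho\le r_k$. Then the probability of no detection in $\mathbb B(\theta,\rho)$ is at most $\exp\big(-c\kappa\sigma_k\rho^2/(1+P\rho)\big)$.

*Proof.* See Appendix B.

**Theorem 5.** There is an absolute constant $K\ge1$ such that, conditionally on the earlier history, a run with budget $B$ has the following properties.

(i) Its expected duration is at most $C(B+B^{2/3}H^{1/3})$.

(ii) Almost surely, if it is never aborted, it ends at $\theta$.

(iii) If $\kappa B\ge KH$, it is aborted with probability at most $1/4$.

*Proof.* See Appendix C.

**Theorem 6.** For every environment in $\mathfrak E(P,\mu)$, every $\theta\in\mathcal O$ and every $0<\kappa\le1$, the SC controller satisfies

$$\mathbb ET\le C\,\frac{P^{3/2}\mu^{1/2}}{\kappa}.$$

In particular, the agent almost surely reaches the source in finite time and stays there.

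*Proof.* See Appendix C.

Exact arrival uses infinitely many, ever shorter stages, as the point-sensor model allows. Any prescribed positive accuracy is reached after finitely many stages, before time $T$.

### 4.3 Optimality of the SC controller

In a steady wind we write $G(x,\theta)$ for the plume. The next theorem constructs a wind in which the concentration at each fixed point is nearly the same for most source positions.

**Theorem 7.** Let $P\ge1$ and $1/P\le\mu\le P$. There are a set $\Theta\subset\mathcal O$ with $|\Theta|\ge1/2$ and a steady, smooth, divergence-free wind supported in $\mathcal X$, with $|w|\le P$, that have the following property. For every $\gamma\ge0$ and every $x\in\mathbb R^3$, any median $m$ of $G(x,\cdot)$ on $\Theta$ satisfies

$$\int_\Theta\min\Big\{|G(x,\theta)-m|,\ \frac{|G(x,\theta)-m|^2}{\mu}\Big\}\,d\theta\le\frac CH. \tag{10}$$

*Proof.* See Appendix D.

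Call a controller *informed* if it knows the environment and $\kappa$, and may move anywhere in $\mathbb R^3$ at any speed.

**Theorem 8.** Let $P\ge1$, $1/P\le\mu\le P$ and $\kappa>0$. There are a steady environment in $\mathfrak E(P,\mu)$ and a prior for $\theta$ on $\mathcal O$ under which every informed controller satisfies

$$\mathbb P\big(|x_t-\theta|>\tfrac1{10}\big)\ge\tfrac12\qquad\text{for all }t\le cH/\kappa. \tag{11}$$

For $\mu=1$ one can take $b=0$ and $\gamma=0$. For $\mu=1/P$ one can take $b=0$, $\gamma=0$ and any uniform wind of speed $P$.

*Proof.* See Appendix E.

Together, these bounds give the main result.

**Theorem 9.** Let $P\ge1$, $1/P\le\mu\le P$ and $0<\kappa\le1$. Then

$$c\,\frac{P^{3/2}\mu^{1/2}}{\kappa}\ \le\ \sup_{\mathfrak E(P,\mu)}\ \inf_{\text{informed}}\ \sup_{\theta\in\mathcal O}\mathbb ET\ \le\ \sup_{\mathfrak E(P,\mu)}\ \sup_{\theta\in\mathcal O}\mathbb E^{\mathrm{SC}}T\ \le\ C\,\frac{P^{3/2}\mu^{1/2}}{\kappa}.$$

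The same inequalities hold with $J$ in place of $T$.

*Proof.* The upper bounds follow from Theorem 6 and $J\le13T$. With $t_1=cH/\kappa$, inequality (11) gives $\mathbb ET\ge t_1/2$ and $\mathbb EJ\ge t_1/200$ on average over the prior. ∎

## 5 Case studies

### 5.1 Comparison of three environments

In physical units, $1/\kappa$ is the time $t_*=L/(4\pi a_sq)$. Under Assumption 2, Theorems 6 and 8 give the following orders.

| Environment | $\mu$ | Optimal search time |
|---|---|---|
| Uniform wind of speed $P$, no ambient gas or decay | $1/P$ | $t_*P$ |
| Worst wind of speed at most $P$, no ambient gas or decay | $1$ | $t_*P^{3/2}$ |
| Worst environment with ambient level at most $\mu$ | $1\le\mu\le P$ | $t_*P^{3/2}\mu^{1/2}$ |

The SC controller attains all three without retuning. The first two rows show that the uniform-wind model understates the worst-case search time by a factor of order $\sqrt P$.

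### 5.2 A Gaussian concentration sensor

The simulations of Tan et al. (2022) use Gaussian noise proportional to the signal. The lower bound carries over to that sensor.

**Corollary 10.** Take the environment and prior of Theorem 8 with $\mu=1$ and $b=\gamma=0$. Suppose that readings $z_i=G(x_i,\theta)(1+\varsigma v_i)$ are taken at adaptively chosen points $x_i\in\mathcal X$, where $\varsigma>0$ and the $v_i$ are independent standard Gaussians. Any estimate based on at most $c\min\{1,\varsigma^2\}P^{3/2}$ readings misses $\theta$ by more than $1/10$ with probability at least $1/2$.

*Proof.* See Appendix E.

We do not prove a matching upper bound for this sensor.

## 6 Conclusion

For sparse Poisson detections in a bounded incompressible wind, the minimax search time is of order $t_*P^{3/2}\mu^{1/2}$. A controller with no dispersion model attains it in unsteady winds. In the hardest steady wind, a controller with the exact model does no better.

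The constants have not been optimized and are large. The hard wind is a kinematic construction and is not claimed to be typical of the atmosphere. In a particular wind a model may still help considerably. Obstacles and the optimal rate for dense detections are not treated.

# Appendix

## A Proof of Lemma 3

Let $Z_a$ be the position at time $t$ of a particle of age $a$, so that $Z_a$ has density $p_{t,a}$. With $W$ a standard Brownian motion,

$$|Z_a-\theta|\le Pa+\sqrt2\,|W_a|,\qquad \sup_xp_{t,a}(x)\le Ca^{-3/2}. \tag{12}$$

The first bound follows from the stochastic equation of the particle. The second is Nash's bound (Nash, 1958; see also Carlen and Loss, 1995). Its constant is independent of $w$, because a divergence-free drift drops out of the $L^2$ energy identity for both the equation and its adjoint.

(i) By (3) and (12),

$$\int_AG\le\int_0^\infty\min\{1,\ C|A|a^{-3/2}\}\,da\le C|A|^{2/3}.$$

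(ii) Let $a\le a_0=\rho^2/(48(1+P\rho))$. Then $Pa\le\rho/2$ and $\gamma a\le1$. By Markov's inequality, $\mathbb P(\sqrt2|W_a|\ge\rho/2)\le24a/\rho^2\le1/2$. The integral is therefore at least $a_0/(2e)$.

(iii) For $a\le1$, the $L^6$ norm of $|Z_a-\theta|$ is at most $CP\sqrt a$. Hölder's inequality gives

$$\mathbb E\big[|Z_a-\theta|\mathbf 1_{\{Z_a\in A\}}\big]\le CP\sqrt a\,\big(|A|a^{-3/2}\big)^{5/6}=CP|A|^{5/6}a^{-3/4}.$$

For $a\ge1$ the same expectation is at most $C|A|a^{-3/2}$, since $\mathcal X$ is bounded. Integrate over $a$ and use $|A|\le27$. ∎

## B Proof of Lemma 4

Write $r=r_k$, $\sigma=\sigma_k$ and $\Pi=\Pi_k$, and let $t_0$ be the starting time of the stage. Each sweep lasts at most $r$. At any fixed instant of a sweep, position and velocity are independent and have their initial uniform laws, since reflection preserves this product measure.

*Step 1: upper bounds.* Let $A$ be the union of the cubes $Q^*$ with $Q\in\mathcal C_k$. For $k\ge1$ there are at most $27N_{k-1}$ of them. Hence (8) gives $|A|\le C8^{-k}$, which also holds for $k=0$.

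Let $\mathcal S_Q\subset[0,\Pi]$ be the part of the timetable spent sweeping $Q^*$. Its measure is $\sigma r^3$. For $\varphi\ge0$, averaging over the waiting time $\tau$ gives

$$\begin{aligned}
\mathbb E\sum_y\varphi(y)&=\frac{\kappa}{27r^3\Pi}\sum_Q\int_{\mathcal S_Q}\int_0^\Pi\int_{Q^*}\varphi(x)M(t_0+s+\tau,x,\theta)\,dx\,d\tau\,ds\\
&\le\frac{\kappa\sigma}{27\Pi}\int_0^{2\Pi}\sum_Q\int_{Q^*}\varphi(x)M(t_0+t,x,\theta)\,dx\,dt\\
&\le2\kappa\sigma\sup_t\int_A\varphi M\,dx.
\end{aligned}$$

By (9) and Lemma 3,

$$\int_AM\le C\min\{\mu,\ 4^{-k}+8^{-k}\mu\},\qquad \int_A|x-\theta|M\le CP\,2^{-5k/2}.$$

Together with (7), these prove (i) and (ii).

*Step 2: truncation.* Let $Q\in\mathcal C_k$ contain $\theta$, so that $\mathbb B(\theta,\rho)\subset Q^*$. Let $m_0=c\rho^2/(1+P\rho)$ be the lower bound in Lemma 3(ii).

For $A'=\{x\in\mathbb B(\theta,\rho):G>\Lambda\}$, Lemma 3(i) gives $\Lambda|A'|\le\int_{A'}G\le C|A'|^{2/3}$. It follows that $\int_{A'}G\le C^3/\Lambda^2$. Choose $\Lambda$ so that this last bound equals $m_0/2$. Then $\Lambda^2m_0$ is an absolute constant.

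Multiply $G\,\mathbf 1_{\{G\le\Lambda\}}\mathbf 1_{\mathbb B(\theta,\rho)}$ by a suitable time-dependent factor in $(0,1]$. This gives a function $\tilde G$, vanishing outside the ball, with

$$0\le\tilde G\le\min\{G,\Lambda\},\qquad\int\tilde G(t,x)\,dx=m_0/2\quad\text{for every }t.$$

*Step 3: probability of a detection.* Condition on the waiting time. For the $i$th sweep of $Q^*$, let $Y_i=\int\tilde G(t,x_t)\,dt$, integrated over that sweep. The $Y_i$ are independent, and $\sum_i\mathbb EY_i=\sigma m_0/54$.

Given $x_t$, the position $s$ time units later in the same sweep is a uniform point of a cube of side $s\le r$, folded back into $Q^*$. Its density is at most $8/s^3$. Therefore

$$\mathbb EY_i^2\le2\,\mathbb EY_i\int_0^\infty\min\{\Lambda,\ 4m_0/s^3\}\,ds=3(4\Lambda^2m_0)^{1/3}\,\mathbb EY_i\le C'\,\mathbb EY_i,$$

with an absolute constant $C'\ge1$. Put $\alpha=\kappa/C'$. Since $\kappa\le1$,

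$$\mathbb Ee^{-\kappa Y_i}\le\mathbb Ee^{-\alpha Y_i}\le1-\alpha\mathbb EY_i+\tfrac12\alpha^2\mathbb EY_i^2\le e^{-\alpha\mathbb EY_i/2}.$$

Given the sweeps, the probability of no detection in the ball is at most $\exp(-\kappa\sum_iY_i)$. Taking expectations proves (iii). ∎

## C Proof of Theorems 5 and 6

The range of $\mu$ implies

$$H\ge P,\qquad H\ge\mu^2,\qquad H\mu\ge1. \tag{13}$$

*Step 1: duration of a run.* Let $n_k$ be the number of cubes in $\mathcal C_k$ and $\ell_k$ the length of the route. Let $d_k$ be the sum of the distances from the centres of these cubes to $\theta$. Quantities belonging to stages after an abort are set to zero.

Stage $k$ lasts at most

$$2\big(\ell_k+7\sigma_kn_kr_k^3+12n_kr_k\big). \tag{14}$$

By (8), $n_kr_k^3\le27\cdot8^{-k}$. Hence $\sum_k\sigma_kn_kr_k^3\le CB$ and $n_kr_k\le3\cdot2^{-k}n_k^{2/3}$. Lemma 4(i), Jensen's inequality and $\kappa\le1\le B$ give

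$$\mathbb En_k^{2/3}\le CB^{2/3}(k+1)^5(1+2^{-k}\mu)^{2/3}. \tag{15}$$

We use two bounds on the route. First, $\ell_k\le Cn_k^{2/3}$ (Few, 1955). To see this, divide $\mathcal O$ into $\lceil n_k^{1/3}\rceil^3$ equal boxes and traverse them in a snake order. Second, routing through $\theta$ gives $\ell_k\le d_{k-1}+2d_k$ for $k\ge1$.

Each centre at stage $k\ge1$ lies within $3r_k$ of a detection of stage $k-1$, and each detection produces at most 27 cubes. Thus $d_k\le27\sum_y|y-\theta|+3n_kr_k$. Lemma 4(ii) and (15) give

$$\mathbb Ed_k\le CBP\,2^{-k/3}. \tag{16}$$

Let $k_0=1+\lceil3\log_2P\rceil$. Use the first route bound for $k\le k_0$ and the second for $k>k_0$. Summing (14), the expected duration is at most

$$CB+CB^{2/3}\big(k_0^6+\mu^{2/3}\big).$$

Since $k_0^6\le CP^{1/3}$, Theorem 5(i) follows from (13).

*Step 2: the end point.* By (16), $d_k\to0$ almost surely. Stage $k$ ends within distance $d_k$ of $\theta$. The path is 1-Lipschitz and the run has finite duration. A run that is never aborted therefore ends at $\theta$, which proves Theorem 5(ii).

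*Step 3: probability of success.* Suppose that $\xi:=\kappa B\ge KH$. Define

$$\nu_k=\min\{4^k\mu,\ 1+\mu\},\qquad\bar N_k=C_1\xi(k+1)^9\nu_k,\qquad\rho_k=2^{-k-2}\bar N_k^{-1/3}.$$

By Lemma 4(i), an absolute $C_1\ge1$ can be chosen so that $N_k>\bar N_k$ has conditional probability at most $1/(20(k+1)^2)$. The sequence $\rho_k$ decreases. By (13), $\bar N_0\ge1$, so $\rho_0\le1=r_0$.

Call stage $k$ *good* if $N_k\le\bar N_k$ and it has a detection in $\mathbb B(\theta,\rho_k)$. After a good stage, (8) gives $r_{k+1}\ge\rho_k\ge\rho_{k+1}$, and so $\mathcal C_{k+1}$ has a cube containing $\theta$. Hence Lemma 4(iii) applies at stage $k$, with $\rho=\rho_k$, whenever all earlier stages were good.

Using $\nu_k^2\le4H$ in the first line and $\nu_k\le4^k\mu$ in the second, we obtain

$$\kappa\sigma_k\rho_k^2=c\,\xi^{1/3}\nu_k^{-2/3}(k+1)\ge cK^{1/3}(k+1),$$

$$\kappa\sigma_k\rho_k/P=c\,\xi^{2/3}\,2^k\nu_k^{-1/3}(k+1)^4/P\ge cK^{2/3}(k+1).$$

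Now $\rho^2/(1+P\rho)\ge\frac12\min\{\rho^2,\rho/P\}$. The probability that some stage is not good is thus at most

$$\sum_{k\ge0}\Big(\frac1{20(k+1)^2}+e^{-cK^{1/3}(k+1)}\Big).$$

This is at most $1/4$ for a large absolute $K$, which proves Theorem 5(iii).

*Step 4: doubling.* Let $j_*$ be the least integer with $2^{j_*}\ge KH/\kappa$. Then $H\le2^{j_*}\le2KH/\kappa$. For $j>j_*$, the run with budget $2^j$ is started with probability at most $4^{-(j-j_*)}$. So almost surely some run is never aborted, and

$$\mathbb ET\le C\sum_{j=0}^{j_*}\big(2^j+2^{2j/3}H^{1/3}\big)+C\sum_{j>j_*}4^{-(j-j_*)}2^j\le C2^{j_*}\le CH/\kappa.$$

This proves Theorem 6. ∎

## D Proof of Theorem 7

The wind consists of disjoint straight jets, placed in the gaps of a Cantor-type set. They take up the largest share of volume at the transport distance

$$\rho=(P\mu)^{-1/2}\in[1/P,1].$$

The shares at other distances are summable, which avoids a logarithmic loss.

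*Step 1: the set $\Theta$.* Let $\ell_0$ be the largest power of 2 not exceeding $\sqrt{\rho/P}$. For $j\in\mathbb Z$ put $n_j=2^{|j|+6}$, and define the other $\ell_j$ by $\ell_j=n_j\ell_{j-1}$. For $r\in[1/P,1]$, define $j=j(r)$ by

$$\ell_j\le\sqrt{r/P}<\ell_{j+1}. \tag{17}$$

For $r>0$ write $\omega(r)=\max\{r/\rho,\ \rho/r\}$. Multiplying the $n_i$ between the indices $0$ and $j=j(r)$ gives $\omega(r)\ge c\,2^{(|j|-1)^2}$. Consequently

$$n_j^4n_{j+1}^2\le C2^{6|j|}\le C\omega(r)^{1/3}. \tag{18}$$

Let $j_-=j(1/P)$ and $j_+=j(1)$. The intervals of *level* $j_+$ are all the dyadic subintervals of $[0,1]$ of length $\ell_{j_+}$. For $j=j_+,\dots,j_-$, split each level-$j$ interval into $n_j$ equal parts. The two leftmost parts are its *first slot* and its *second slot*. The remaining parts are intervals of level $j-1$. All slots, at all levels, have disjoint interiors.

Let $\Gamma$ be the union of the intervals of level $j_--1$, and put $\Theta=\Gamma^3$. Since $\sum_{j\in\mathbb Z}2/n_j=3/32$, the set $\Gamma$ fills at least $29/32$ of each interval of each level. In particular $|\Theta|\ge(29/32)^3>1/2$.

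Let $I$ be a dyadic interval with $|I\cap\Gamma|>0$. If $|I|\ge\ell_{j_+}$, it is a union of intervals of level $j_+$. If $|I|\le\ell_{j_--1}$, it lies in $\Gamma$. Otherwise $\ell_{j-1}<|I|\le\ell_j$ for some $j\in[j_-,j_+]$, and $I$ lies in a level-$j$ interval. Then $I$ contains either neither slot of that interval, or both slots and at least two other parts. In all cases $|I\cap\Gamma|\ge\frac{29}{64}|I|$. So for every dyadic cube $Q$,

$$|Q\cap\Theta|=0\quad\text{or}\quad|Q\cap\Theta|\ge c|Q|. \tag{19}$$

*Step 2: the wind.* Fix a smooth $\Psi$, compactly supported in $(0,1)^2$, with $|\Psi|,|\nabla\Psi|\le1/4$ and with $\partial_1\Psi$ equal to a constant $c_1>0$ on $[\frac13,\frac23]^2$. Fix a smooth $\chi:\mathbb R\to[0,1]$, compactly supported in $(-1,2)$, with $\chi=1$ on $[0,1]$ and $|\chi'|\le2$.

Let $j\in[j_-,j_+]$ and $s=\ell_{j-1}$. For every first slot $[a,a+s]$ and every second slot $[a',a'+s]$ of level-$j$ intervals, put

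$$\Phi(y)=Ps\,\chi(y_1)\,\Psi\Big(\frac{y_2-a}s,\frac{y_3-a'}s\Big).$$

The field $(\partial_2\Phi,-\partial_1\Phi,0)$ is a *jet* in direction 1. It is smooth, divergence-free and supported in $\mathcal X$, and its speed is at most $P$. Its *core* is the middle-third square of its cross-section. When $y_1\in[0,1]$ and $(y_2,y_3)$ is in the core, the jet equals $c_1Pe_1$.

Define jets in directions 2 and 3 by cyclic permutation of the coordinates. Distinct jets with the same direction have disjoint cross-sections. For two jets with different directions, the remaining coordinate lies in a first slot for one jet and in a second slot for the other. All jets therefore have disjoint supports. Let $w$ be their finite sum.

*Step 3: an improved Poincaré inequality.* For smooth $f:\mathbb R^3\to[0,1]$, put

$$\mathcal Lf=\Delta f+w\cdot\nabla f,\qquad\mathcal E_A(f)=\int_A\big(|\nabla f|^2+|\mathcal Lf|\big).$$

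We claim that every dyadic cube $Q$ of side $r$ satisfies

$$\inf_{\alpha\in\mathbb R}\int_{Q\cap\Theta}|f-\alpha|^2\le C\varepsilon(r)\,\mathcal E_Q(f),\qquad\varepsilon(r)=\frac rP\,\omega(r)^{1/3}. \tag{20}$$

For $r<1/P$ this follows from the ordinary Poincaré inequality, since $r^2\le\varepsilon(r)$.

Let $r\ge1/P$, and put $j=j(r)$, $\ell=\ell_j\le r$ and $s=\ell/n_j$. A *cell* is a product $R=I_1\times I_2\times I_3\subset Q$ of level-$j$ intervals. The cells cover $Q\cap\Theta$ up to a null set and are indexed by a product set. We may assume that there is at least one. A *row* consists of the cells with given $I_2$ and $I_3$.

The jet built from the first slot of $I_2$ and the second slot of $I_3$ passes through every cell of the row. Choose a smooth probability density $\eta(y_2,y_3)$ supported in its core, with $\eta\le Cs^{-2}$ and $|\nabla\eta|\le Cs^{-3}$. Let $f_R$ be the mean of $f$ on $R$, and let $g_R=\ell^{-1}\int_Rf\eta$ be its mean along the core. The Poincaré and Jensen inequalities give

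$$\int_R|f-f_R|^2\le C\ell^2\int_R|\nabla f|^2,\qquad\ell^3|f_R-g_R|^2\le Cn_j^2\ell^2\int_R|\nabla f|^2. \tag{21}$$

Take cells $R,R'$ in the row whose first factors are $I$ and $I'$, with $I$ to the left of $I'$. Define the Lipschitz test function

$$\phi(y)=\eta(y_2,y_3)\,\frac1\ell\int_{-\infty}^{y_1}(\mathbf 1_I-\mathbf 1_{I'}).$$

It is supported in the tube $\mathcal Z\subset Q$ formed by the first side of $Q$ and the core. On this tube $w=c_1Pe_1$, so integration by parts gives

$$c_1P\,(g_{R'}-g_R)=\int\phi\,\mathcal Lf+\int\nabla\phi\cdot\nabla f.$$

Here $\|\phi\|_\infty\le Cs^{-2}$ and $\|\nabla\phi\|_2\le Cr^{1/2}s^{-2}$. Also $|g_R-g_{R'}|\le1$. For nonnegative numbers, $d\le X+Y$ and $d\le1$ imply $d^2\le X^2+2Y$. Therefore

$$|g_R-g_{R'}|^2\le C\Big(\frac r{P^2s^4}+\frac1{Ps^2}\Big)\mathcal E_{\mathcal Z}(f). \tag{22}$$

A row has at most $r/\ell$ cells, and different rows have disjoint tubes. Let $\bar f_R$ be the average of $f_{R'}$ over the row of $R$. An average minimizes squared deviations, so in each row we may replace $\bar f_R$ by one fixed value $g_{R'}$ to obtain an upper bound. Then (21), (22) and (17) give

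$$\ell^3\sum_R|f_R-\bar f_R|^2\le C\Big(n_j^2\ell^2+\frac{n_j^4r^2}{P^2\ell^2}+\frac{n_j^2r}P\Big)\mathcal E_Q(f)\le Cn_j^4n_{j+1}^2\,\frac rP\,\mathcal E_Q(f).$$

The same estimate holds in directions 2 and 3. On a product probability space, the variance is at most the sum of the expected variances in the separate coordinates (Efron and Stein, 1981). Apply this to $R\mapsto f_R$, add the first inequality of (21), and use (18). This proves (20).

*Step 4: a volume bound.* Suppose that $f$ vanishes on at least half of $\Theta$, and that $\mathcal E_{\mathcal O}(f)\le E$ for some $E>0$. We claim that

$$|\Theta\cap\{f=1\}|\le C\rho^3\max\{(\mu E)^{9/5},\ (\mu E)^{9/7}\}. \tag{23}$$

Since $\mu=1/(P\rho^2)$, we have

$$\varepsilon(r)/r^3=\mu\,e(r/\rho),\qquad\text{where } e(z)=\max\{z^{-5/3},\ z^{-7/3}\}.$$

For dyadic $r\le1$, define $f_r$ almost everywhere on $\Theta$ by averaging $f$ over the sets $Q\cap\Theta$, with $Q$ of side $r$. By (19) and (20), $|f_{r/2}-f_r|^2\le C\mu E\,e(r/\rho)$. As $e(2z)\le2^{-5/3}e(z)$, summing over scales gives

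$$|f_r-f_1|\le C_2\sqrt{\mu E\,e(r/\rho)}$$

with an absolute constant $C_2$.

Let $r$ be the smallest power of 2 for which the right side is at most $1/4$. Then

$$r\le C\rho\max\{(\mu E)^{3/5},\ (\mu E)^{3/7}\}.$$

If $r\ge1$, (23) is immediate. Otherwise $f_1\le1/2$ implies $f_r\le3/4$. Summing (20) over the cubes of side $r$ yields

$$\tfrac1{16}\,|\Theta\cap\{f=1\}|\le\int_\Theta|f-f_r|^2\le C\varepsilon(r)E\le Cr^3.$$

This proves (23).

*Step 5: application to the plume.* We use truncation, a standard device for Green functions (see Grüter and Widman, 1982). Fix $x$ and put $\psi=G(x,\cdot)$. It solves the adjoint equation

$$-\mathcal L\psi+\gamma\psi=\delta_x.$$

Since $\nabla\cdot w=0$, the function $\psi$ is the plume of a source at $x$ in the wind $-w$. In particular $\gamma\int\psi=1$ when $\gamma>0$.

The function $\psi$ is smooth and positive away from $x$. It tends to $\infty$ at $x$ and to $0$ at infinity. These limits follow from (3), (12) and the two-sided Gaussian bounds for bounded drifts on bounded time intervals (Aronson, 1968).

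By Sard's theorem, almost every $z>0$ is a regular value of $\psi$. Integrate the equation over the bounded set $\{\psi>z\}$. The advective term equals $z$ times the net flux of $w$ through the boundary, which is zero. Thus

$$\int_{\{\psi=z\}}|\nabla\psi|\,dS=1-\gamma\int_{\{\psi>z\}}\psi\le1.$$

By the coarea formula, for all $z,\lambda>0$,

$$\int_{\{z<\psi<z+\lambda\}}|\nabla\psi|^2\le\lambda. \tag{24}$$

Choose a smooth $F:\mathbb R\to[0,1]$ that is $0$ below $m$ and $1$ above $m+\lambda$, with $|F'|\le C/\lambda$ and $|F''|\le C/\lambda^2$. The function $f=F(\psi)$ is constant near $x$, hence smooth everywhere, and

$$\mathcal Lf=F''(\psi)|\nabla\psi|^2+\gamma\psi F'(\psi).$$

So (24) gives $\mathcal E_{\mathbb R^3}(f)\le C/\lambda$. Moreover, $f$ vanishes on at least half of $\Theta$.

For deviations below the median, use instead an $F$ that is $1$ below $m-\lambda$ and $0$ above $m$. If $\lambda\ge m$, there are no such deviations. In both cases (23) applies, and

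$$V(\lambda):=|\{\theta\in\Theta:\ |\psi(\theta)-m|\ge\lambda\}|\le C\rho^3\max\{(\mu/\lambda)^{9/5},\ (\mu/\lambda)^{9/7}\}.$$

Since $9/5<2$ and $9/7>1$, the left side of (10) equals

$$\int_0^\mu\frac{2\lambda}\mu V(\lambda)\,d\lambda+\int_\mu^\infty V(\lambda)\,d\lambda\le C\rho^3\mu=C/H.\qquad∎$$

## E Proof of Theorem 8 and Corollary 10

*Step 1: an information bound.* We compare the search with an experiment whose data are independent of $\theta$, as in the bandit lower bound of Auer et al. (2002).

Take a steady environment, and let $\pi$ be uniform on the set $\Theta$ of Theorem 7. Define

$$h(x)=\min_{\beta\ge0}\int\frac{(M(x,\theta)-\beta)^2}{M(x,\theta)}\,\pi(d\theta),\qquad\bar h=\sup_{x\in\mathbb R^3}h(x).$$

The minimizer is the harmonic mean $\beta(x)=(\int M^{-1}d\pi)^{-1}$, which is positive and measurable. It is at most the arithmetic mean, so it is bounded by Lemma 3(i) applied to the wind $-w$.

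Fix an informed controller and a time $t$. Let $\mathbb P_\theta$ be the law of its randomization and detection record up to $t$. Let $\mathbb P_0$ be the corresponding law when the intensity (4) is replaced by $\kappa\beta(x_s)$. Under $\mathbb P_0$ the record is almost surely finite.

For a predictable intensity $\lambda_s$, a finite record $(t_i)$ has likelihood $\prod_i\lambda_{t_i}\exp(-\int_0^t\lambda_s\,ds)$ (Brémaud, 1981). Taking the expected log-likelihood ratio and using $\log z\le z-1$ gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\kappa\,\mathbb E_0\int_0^t\Big(\beta\log\frac\beta M-\beta+M\Big)ds\le\kappa\,\mathbb E_0\int_0^t\frac{(M-\beta)^2}M\,ds.$$

Here $M$ and $\beta$ are evaluated at $x_s$. The first inequality is an equality if the sensor is always on.

The law $\mathbb P_0$ does not depend on $\theta$, so the $\pi$-average of this divergence is at most $\kappa\bar ht$. A ball of radius $1/10$ has $\pi$-measure below $1/100$. The Pinsker and Jensen inequalities therefore give

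$$\mathbb P\big(|x_t-\theta|\le\tfrac1{10}\big)\le\tfrac1{100}+\sqrt{\kappa\bar ht/2}. \tag{25}$$

To prove (11), it remains to find environments with $\bar h\le C/H$.

*Step 2: general $\mu$.* Take the wind of Theorem 7, with $b\equiv\mu$ and $\gamma=1/\mu$. The plume has total mass $\mu$, so Assumption 1 holds.

We also have $\int G(x,\theta)\,d\theta=\mu$. Since $G(x,\cdot)\ge m$ on a set of volume at least $1/4$, it follows that $m\le4\mu$. With $\beta=m+\mu$,

$$\frac{(M-\beta)^2}M=\frac{(G-m)^2}{G+\mu}\le4\min\Big\{|G-m|,\ \frac{|G-m|^2}\mu\Big\}.$$

Now (10) gives $\bar h\le C/H$.

*Step 3: $\mu=1$ without ambient gas or decay.* Take the wind of Theorem 7 with $\mu=1$, and let $b=\gamma=0$. This environment belongs to $\mathfrak E(P,1)$. We show that the plume supplies its own background.

Suppose first that $|x|\le4$. The wind is supported in $\mathcal X\subset\mathbb B(0,4)$. So $\psi=G(x,\cdot)$ is harmonic on $\{|\theta|>4\}$, vanishes at infinity, and has unit diffusive flux through large spheres. Its mean on the sphere of radius 8 is therefore $1/(32\pi)$. Harnack's inequality on that sphere and the minimum principle inside it give an absolute $c_0>0$ with

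$$G(x,\theta)\ge c_0\qquad\text{for }|x|\le4,\ \theta\in\mathcal O. \tag{26}$$

Lemma 3(i) for the wind $-w$ gives $m\le C$. Hence

$$(G-m)^2/G\le C\min\{|G-m|,\ |G-m|^2\},$$

and (10) yields $h(x)\le C/H$.

Now let $|x|>4$. For $\theta\in\mathcal O$, the function $G(\cdot,\theta)$ is harmonic outside $\mathbb B(0,4)$ and vanishes at infinity. Thus $G(x,\theta)=\int G(y,\theta)\,\nu_x(dy)$, where the exterior harmonic measure $\nu_x$ on $\{|y|=4\}$ has mass at most 1 and does not depend on $\theta$. With $\beta=\int\beta(y)\,\nu_x(dy)$, the Cauchy–Schwarz inequality gives

$$\frac{(G(x,\theta)-\beta)^2}{G(x,\theta)}\le\int\frac{(G(y,\theta)-\beta(y))^2}{G(y,\theta)}\,\nu_x(dy).$$

Integrating against $\pi$ shows that $h(x)\le C/H$ here too.

*Step 4: uniform wind.* Let $w$ be constant with $|w|=P$, and let $b=\gamma=0$. The downwind displacement of a particle is $Pa+\sqrt2W_a$, with $W$ a one-dimensional Brownian motion. Its expected occupation density at $z$ is $P^{-1}\min\{1,e^{Pz}\}$.

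The widths of $\mathcal X$ and $\mathcal O$ in any direction are at most $3\sqrt3$ and $\sqrt3$. Therefore $\int_{\mathcal X}G\,dx\le6/P$, so the environment belongs to $\mathfrak E(P,1/P)$. Reversing the wind gives $\int_{\mathcal O}G\,d\theta\le2/P$. The choice $\beta=0$ yields $\bar h\le4/P=4/H$. This completes the proof of Theorem 8.

*Step 5: Gaussian readings.* Use the environment of Step 3, and compare with readings $\beta(x_i)(1+\varsigma v_i)$. By (26), both $G$ and $\beta$ are at least $c_0$ for $x\in\mathcal X$. With $z=\beta/G$, the divergence for one reading is

$$-\log z+\frac{z^2-1}2+\frac{(1-z)^2}{2\varsigma^2}\le(1-z)^2\Big(\frac1z+\frac12+\frac1{2\varsigma^2}\Big)\le C(1+\varsigma^{-2})\,\frac{(G-\beta)^2}G.$$

The first inequality uses $-\log z\le1/z-1$. By the chain rule, the $\pi$-averaged divergence after $n$ adaptive readings is at most $Cn(1+\varsigma^{-2})P^{-3/2}$. The argument leading to (25) now proves Corollary 10. ∎
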